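\documentclass[12pt]{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Learning Log-concave Distributions,\\ One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Diakonikolas, Kane and Stewart that log-concave densities on $\R^d$ can be agnostically learned, to total variation error $3\cdot\opt+\eps$, from $O(d/\eps)^{(d+5)/2}\log^2(1/\eps)$ samples.

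The proof rests on one lemma: the values of a log-concave density at $O(d/\eps)^{d/2}$ points account, through log-concavity alone, for all but $\eps$ of its mass. On the line this is a calculus estimate, and it passes to higher dimensions by slicing. No theorem on approximation by polytopes and no tail bound is needed. The argument also lowers the sample bound to $O(d/\eps)^{(d+4)/2}\log(1/\eps)$, which for fixed $d$ is optimal up to the single logarithm.
\end{abstract}

\section{Introduction} \label{sec:intro}

\subsection{Background and Motivation}

In density estimation, we observe independent samples from an unknown density and must output a density close to it. For the total variation distance there is a standard method~\cite{Yat85, DL01, CDSS14}: approximate every member of the family of interest by a function with few parameters, and compare the approximants on a set system of small VC dimension. The statistical part of this method is routine. The work lies in the approximation.

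For log-concave densities in several dimensions, the approximation has several things to cope with. The density may be badly conditioned, its support may be unbounded or have a curved boundary, and its logarithm may be arbitrarily steep. The point of this paper is that none of these needs separate attention. Once the approximation statement is suitably phrased, its one-dimensional case implies all the others.

\subsection{Our Results and Comparison to Prior Work}

Diakonikolas, Kane and Stewart~\cite{DKS17} proved the first sample bound for log-concave densities that holds in every dimension. They showed that $O(d/\eps)^{(d+5)/2}\log^2(1/\eps)$ samples suffice for agnostic learning. Their proof obtains its dependence on the dimension from a theorem of Gordon, Meyer and Reisner~\cite{GMR94, GMR95} on approximating convex bodies by polytopes, which it uses as a black box. We ask:
\begin{center}
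{\em Is there a short proof of this bound\\ that does not start from an approximation theorem?}
\end{center}
We give such a proof, and it yields a stronger bound.

\medskip

\noindent {\bf Notation and Definitions.}
We write $f(A)=\int_A f$ and $a_+=\max(a,0)$. For densities $f,g$ on $\R^d$, the total variation distance is $\dtv(f,g)=\sup_A|f(A)-g(A)|=\int (f-g)_+$. All constants implied by $O(\cdot)$ are absolute, unless a subscript indicates otherwise.

\begin{definition}
A function $f:\R^d\to[0,\infty)$ is {\em log-concave} if $f(\lambda x+(1-\lambda)x')\ge f(x)^{\lambda}f(x')^{1-\lambda}$ for all $x,x'\in\R^d$ and $0<\lambda<1$. We let $\cF_d$ be the family of upper semi-continuous log-concave probability densities on $\R^d$.
\end{definition}

\begin{theorem}[Main Result] \label{thm:main}
For all $d\ge1$ and $0<\eps<1$ there is an estimator with the following guarantee. Given $O(d/\eps)^{(d+4)/2}\log(2/\eps)$ samples from an arbitrary density $f$ on $\R^d$, it returns $h\in\cF_d$ such that, with probability at least $9/10$,
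$$\dtv(h,f)\le 3\cdot\opt+\eps, \qquad\text{where } \opt=\inf_{g\in\cF_d}\dtv(f,g).$$
\end{theorem}

Theorem~\ref{thm:main} contains the main theorem of~\cite{DKS17}, including the factor $3$ and the dependence on $d$. (We write $\log(2/\eps)$ only so that the bound does not vanish as $\eps\to1$.)

The exponent $(d+4)/2$ is not new. It was conjectured in~\cite{DKS17} and established by Kur, Dagan and Rakhlin~\cite[Theorem~4]{KDR19}, who show for $d\ge2$ that the sample complexity lies between $\Omega_d(\eps^{-(d+4)/2})$ and $O_d(\eps^{-(d+4)/2}\log^{d(d+1)/2}(1/\eps))$. Their upper bound is stated for log-concave targets and leaves the dependence on $d$ unspecified, so as stated it does not contain the theorem of~\cite{DKS17}. Theorem~\ref{thm:main} implies both upper bounds, and reduces the power of the logarithm to one.

\subsection{Related Work} \label{sec:related}

On the line, the sample complexity is $\Theta(\eps^{-5/2})$; see~\cite{DL01, CDSS14, DKS16}. Piecewise linear and piecewise log-linear approximations of univariate log-concave densities are constructed in~\cite{CDSS14, DKS16, MRS17}, and the case $d=1$ of our Lemma~\ref{lem:pin} is a variant of these results. For rates in Hellinger distance, see~\cite{KS16, CDSS18, KDR19, CL26}.

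Our estimator is the minimum distance estimator of Yatracos~\cite{Yat85, DL01}, in the form used in~\cite{CDSS14, DKS17}. Our approximants are exponentials of the tent functions of Cule, Samworth and Stewart~\cite{CSS10}. Hoehner and Novaes~\cite{HN23} call them inner log-linearizations, and show that symmetric rearrangement can only make a function harder to approximate by them. Our bound on their VC dimension adapts Kupavskii's argument~\cite{Kup20} for polytopes with few vertices.

Finally, Lemma~\ref{lem:approx} is an analogue for functions of the bounds in~\cite{GMR94, GMR95} for inscribed polytopes with few vertices. We associate the idea of building such a polytope recursively from parallel sections with those works, and we claim no originality for it. Our contribution is to run the induction on log-concave functions, where it takes a few lines and gives directly what the learning problem needs.

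\subsection{Technical Overview}

Say that a finite set $S$ {\em certifies} a fraction $\rho$ of the mass of $f$ if every log-concave $g$ with $g\ge f$ on $S$ has $\int g\ge\rho\int f$. On the line, the endpoints of $m$ superlevel intervals certify a fraction $\rho=1-20/m^2$. The reason is that the length of $\{f\ge e^{-t}\}$ is a concave function of $t$, so interpolating it linearly causes only a second-order error.

Certificates compose. In $\R^d$, take a certificate for the first marginal of $f$, and above each of its points take a certificate for the corresponding slice of $f$. Since marginals of log-concave functions are log-concave, the resulting $(2m)^d$ points certify a fraction $\rho^d$. With $m$ of order $\sqrt{d/\eps}$, the least log-concave function that agrees with $f$ at these points is therefore $\eps$-close to $f$. Counting its parameters finishes the proof.

For comparison, the proof in~\cite{DKS17} cuts $f$ into layers, estimates the volumes of superlevel sets in order to discard the lowest layers, applies the polytope theorem to each remaining layer, and reassembles polytopes that need not be nested. Lemma~\ref{lem:pin} replaces all of these steps, together with the proof of the polytope theorem. Besides the VC inequality, we quote two textbook facts: Pr\'ekopa's theorem on marginals, and the VC bound for sets defined by polynomial inequalities. The latter takes the place of the halfspace counting in~\cite{DKS17}. Neither fact concerns approximation.

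\subsection{Organization}
Section~\ref{sec:prelims} states the three quoted results, Section~\ref{sec:result} contains the whole proof, and Section~\ref{sec:concl} lists two remaining questions.

\section{Preliminaries} \label{sec:prelims}

\noindent {\bf VC Dimension.}
Let $\cA$ be a family of measurable subsets of $\R^d$. Its {\em VC dimension} is the largest size of a finite set $X$ all of whose subsets have the form $X\cap A$ with $A\in\cA$. For a signed measure or integrable function $\mu$, put $\|\mu\|_{\cA}=\sup_{A\in\cA}|\mu(A)|$. We write $\widehat f_n$ for the empirical measure of $n$ independent samples from a density $f$.

\begin{theorem}[VC inequality, {\cite[p.~31]{DL01}}] \label{thm:vc}
If $\cA$ has VC dimension at most $V$, where $V\ge1$, then $\E\|f-\widehat f_n\|_{\cA}=O(\sqrt{V/n})$.
\end{theorem}

The next bound is the standard consequence of Warren's count of sign patterns~\cite{War68}.

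\begin{theorem}[\cite{GJ95}] \label{thm:gj}
Let $\cA=\{A_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\R^p$. Suppose that there are $s$ polynomials in $(x,\theta)$, of degree at most $r$, whose signs ($-$, $0$ or $+$) determine whether $x\in A_\theta$. Then $\cA$ has VC dimension $O(p\log(2rs))$.
\end{theorem}

\noindent {\bf Slices and Marginals.}
Let $\cL_d$ be the family of upper semi-continuous log-concave functions on $\R^d$ with compact support, including the zero function. Each of them attains its maximum, and its superlevel sets at positive heights are compact and convex. If $d\ge2$ and $f\in\cL_d$, then every slice $f(s,\cdot)$, $s\in\R$, lies in $\cL_{d-1}$.

\begin{theorem}[Pr\'ekopa, {\cite[Theorem~6]{Pre73}}] \label{thm:prekopa}
If $d\ge2$ and $f\in\cL_d$, then the marginal $F(s)=\int_{\R^{d-1}}f(s,x)\,dx$ is log-concave.
\end{theorem}

This marginal has compact support, and it is upper semi-continuous by the reverse Fatou lemma. Hence $F\in\cL_1$.

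\section{Proof of Theorem~\ref{thm:main}} \label{sec:result}

We begin with the usual reduction from learning to the construction of a set system~\cite{Yat85, CDSS14, DKS17}.

\begin{lemma} \label{lem:estimator}
Let $\delta>0$, and let $\cA$ have VC dimension at most $V$, where $V\ge 1$. Suppose that
\begin{equation} \label{eqn:norm}
\dtv(g,g')\le\|g-g'\|_{\cA}+2\delta\qquad\text{for all } g,g'\in\cF_d.
\end{equation}
Then $O(V/\delta^2)$ samples from any density $f$ suffice to find $h\in\cF_d$ with $\dtv(h,f)\le3\cdot\opt+5\delta$, with probability at least $9/10$.
\end{lemma}

\begin{proof}
Return an $h\in\cF_d$ that minimizes $\|h-\widehat f_n\|_{\cA}$ to within $\delta$.\footnote{To avoid questions of measurability, one may replace $\cF_d$ by a countable $L_1$-dense subset, and keep only countably many sets of $\cA$ that witness~\eqref{eqn:norm} for it. This does not change $\opt$.}
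By Theorem~\ref{thm:vc} and Markov's inequality, for a suitable $n=O(V/\delta^2)$ we have $\|f-\widehat f_n\|_{\cA}\le\delta$ with probability at least $9/10$. In that case, every $g\in\cF_d$ satisfies
$$\|h-g\|_{\cA}\le2\|g-\widehat f_n\|_{\cA}+\delta\le2\dtv(f,g)+3\delta.$$
By~\eqref{eqn:norm}, $\dtv(h,f)\le\dtv(h,g)+\dtv(g,f)\le3\dtv(f,g)+5\delta$. Take the infimum over $g$.
\end{proof}

It remains to supply the set system.

\begin{proposition} \label{prop:main}
Let $0<\delta<1$, $m=\lceil5\sqrt{d/\delta}\,\rceil$ and $k=(2m)^d$. There is a family $\cA$ of VC dimension $O(d^2k\log k)$ that satisfies~\eqref{eqn:norm}.
\end{proposition}

To deduce Theorem~\ref{thm:main}, take $\delta=\eps/5$. Since $m\le6\sqrt{d/\delta}$, we have $k\le(720d/\eps)^{d/2}$, and the number of samples is
$$O\!\left(d^3\eps^{-2}(720d/\eps)^{d/2}\log(720d/\eps)\right)\le O(d/\eps)^{(d+4)/2}\log(2/\eps).$$
Here factors polynomial in $d$ have been absorbed into $O(1)^{(d+4)/2}$.

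\medskip

\noindent {\bf \em Proof Overview:}
Lemma~\ref{lem:pin} finds $k$ points that certify almost all the mass of a log-concave function. Lemma~\ref{lem:approx} concludes that the tent on these points is a good approximation. The family $\cA$ consists of the sets on which one tent exceeds another, and Lemma~\ref{lem:family} checks its two properties.

\medskip

\noindent {\bf \em Proof of Proposition~\ref{prop:main}:}
Put $\rho=1-20/m^2$, which is positive because $m\ge5$. The following lemma is the heart of the argument.

\begin{lemma} \label{lem:pin}
For every $\ell\ge1$ and $f\in\cL_\ell$ there is a set $S\subseteq\R^\ell$ of at most $(2m)^\ell$ points such that every $g\in\cL_\ell$ with $g\ge f$ on $S$ satisfies $\int g\ge\rho^\ell\int f$.
\end{lemma}

\begin{proof}
We use induction on $\ell$.

\medskip
\noindent {\em The case $\ell=1$.}
If $f=0$, take $S=\emptyset$. Otherwise, rescale so that $\max f=1$. For $g\in\cL_1$ with $\max g\ge1$ and for $t\ge0$, let $w_g(t)$ be the length of the nonempty compact interval $J_g(t)=\{g\ge e^{-t}\}$. The function $w_g$ is nondecreasing. It is also concave, because $\lambda J_g(t)+(1-\lambda)J_g(t')\subseteq J_g(\lambda t+(1-\lambda)t')$. Integrating over superlevel sets gives
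$$\int g\ge\int_0^\infty w_g(t)e^{-t}\,dt,\qquad\text{with equality for } g=f.$$

For $0\le j\le m$, put $z_j=1-j^2/m^2$ and define $t_j$ by $e^{-t_j}=z_j^2$, so that $0=t_0<\dots<t_m=\infty$. Let $S$ consist of the endpoints of $J_f(t_0),\dots,J_f(t_{m-1})$. Let $u$ interpolate $w_f$ linearly between $t_0,\dots,t_{m-1}$ and stay constant afterwards.

Suppose that $g\ge f$ on $S$. Then $J_g(t_j)\supseteq J_f(t_j)$ for all $j<m$. As $w_g$ is concave and nondecreasing, it follows that $w_g\ge u$ everywhere. In particular $w_f\ge u$, and it suffices to prove
\begin{equation} \label{eqn:loss}
\int_0^\infty(w_f-u)e^{-t}\,dt\le\frac{20}{m^2}\int f.
\end{equation}

Since $u\ge0$ and $w_f$ is nondecreasing, the interval $[0,t_1]$ contributes at most $(1-e^{-t_1})\int f\le(2/m^2)\int f$. For $1\le j<m$, let $c_j\ge0$ be the drop in the slope of $u$ at $t_j$. To the right of $t_j$, the concave function $w_f$ lies below the extension of its chord over $[t_{j-1},t_j]$. Thus $w_f(t)-u(t)\le c_j(t-t_j)$ on $[t_j,t_{j+1})$. Substituting $e^{-t}=z^2$ and using $z\ln(z_j/z)\le z_j-z$, we see that this interval contributes at most
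$$c_j\int_{z_{j+1}}^{z_j}4z\ln\frac{z_j}{z}\,dz\le2c_j(z_j-z_{j+1})^2\le\frac{18j^2}{m^4}\,c_j\le\frac{18}{m^2}\,c_j(1-e^{-t_j}).$$
The last two steps use $z_j-z_{j+1}=(2j+1)/m^2\le3j/m^2$ and $j^2/m^2=1-z_j\le1-z_j^2$. Finally, $u(t)=u(0)+\sum_jc_j\min(t,t_j)$, so
$$\sum_jc_j(1-e^{-t_j})\le\int_0^\infty u(t)e^{-t}\,dt\le\int f.$$
Adding up the contributions proves~\eqref{eqn:loss}.

\medskip
\noindent {\em The induction step.}
Let $\ell\ge2$, and let $F\in\cL_1$ be the marginal of $f$ on the first coordinate (Theorem~\ref{thm:prekopa}). The case $\ell=1$ gives a set $T\subseteq\R$ for $F$. For each $s\in T$, the induction hypothesis gives a set $S_s\subseteq\R^{\ell-1}$ for the slice $f(s,\cdot)$. Let
$$S=\{(s,x):s\in T,\ x\in S_s\},$$
which has at most $(2m)^\ell$ points. Suppose that $g\in\cL_\ell$ and $g\ge f$ on $S$, and let $G\in\cL_1$ be the marginal of $g$. By the choice of $S_s$, we have $G(s)\ge\rho^{\ell-1}F(s)$ for every $s\in T$. By the choice of $T$, applied to the function $G/\rho^{\ell-1}\in\cL_1$,
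\[\int g=\int G\ge\rho^{\ell}\int F=\rho^\ell\int f. \qedhere\]
\end{proof}

We apply the lemma to the least log-concave function that is at least $f$ on $S$.

\begin{definition}
The {\em tent} with poles $v_1,\dots,v_k\in\R^d$ (not necessarily distinct) and heights $y_1,\dots,y_k\in\R$ is the function
\begin{equation} \label{eqn:tent}
\tau(x)=\max\Big\{e^{\sum_i\lambda_iy_i}\;:\;\lambda\in[0,\infty)^k,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iv_i=x\Big\},
\end{equation}
where the maximum of the empty set is $0$.
\end{definition}

Every tent lies in $\cL_d$. Indeed, it vanishes outside the convex hull of its poles, and taking convex combinations of the vectors $\lambda$ shows that it is log-concave. It is upper semi-continuous because, for $c>0$, the set $\{\tau\ge c\}$ is a linear image of a compact set of vectors $\lambda$.

\begin{lemma} \label{lem:approx}
For every $f\in\cF_d$ there is a tent $\tau\le f$ with $\int(f-\tau)\le\delta$.
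\end{lemma}

\begin{proof}
Choose a closed ball $B$ with $f(B)\ge1-\delta/5$; its size plays no role. Let $S$ be the set given by Lemma~\ref{lem:pin} for $f_0=f\mathbf{1}_B\in\cL_d$. The function $f_0$ is positive somewhere on $S$, since otherwise $g=0$ would violate that lemma. Take as poles the points of $S$ where $f_0>0$, repeated if necessary, with heights $y_i=\ln f(v_i)$. Then $\tau\le f$ by the log-concavity of $f$, and $\tau\ge f_0$ on $S$. Since $m^2\ge25d/\delta$,
\[\int\tau\ge\rho^d(1-\delta/5)\ge1-20d/m^2-\delta/5\ge1-\delta. \qedhere\]
\end{proof}

\begin{definition}
Let $\cA$ be the family of all sets $\{x:\tau(x)>\tau'(x)\}$, where $\tau$ and $\tau'$ are tents with $k$ poles and positive integral.
\end{definition}

\begin{lemma} \label{lem:family}
The family $\cA$ satisfies~\eqref{eqn:norm} and has VC dimension $O(d^2k\log k)$.
\end{lemma}

\begin{proof}
Given $g,g'\in\cF_d$, take tents $\tau\le g$ and $\tau'\le g'$ from Lemma~\ref{lem:approx}, and let $A=\{\tau>\tau'\}\in\cA$. Since $g-g'\le(\tau-\tau')+(g-\tau)$,
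$$\dtv(g,g')=\int(g-g')_+\le\tau(A)-\tau'(A)+\delta\le g(A)-g'(A)+2\delta.$$
This proves~\eqref{eqn:norm}.

For the VC dimension, observe that~\eqref{eqn:tent} expresses $\ln\tau(x)$ as the value of a linear program with a bounded feasible region. Its $d+1$ equality constraints have full rank, because the poles of a tent with positive integral affinely span $\R^d$. If the program is feasible, its optimum is therefore attained at a basic solution, which we write down by Cramer's rule.

For a set $I$ of $d+1$ indices, let $D_I$ be the determinant with columns $(1,v_i)$, $i\in I$. Let $D_{I,i}$ be the same determinant with $(1,x)$ in place of $(1,v_i)$, and put $N_I=\sum_{i\in I}y_iD_{I,i}$. Call $I$ {\em feasible} if $D_I\ne0$ and $D_{I,i}/D_I\ge0$ for all $i\in I$. Then
$$\tau(x)=\max\{e^{N_I/D_I}: I \text{ is feasible}\}.$$
Use primes for the corresponding quantities of $\tau'$. We have $\tau(x)>\tau'(x)$ exactly when some $I$ feasible for $\tau$ satisfies $N_I/D_I>N'_J/D'_J$ for every $J$ feasible for $\tau'$. This is determined by the signs of
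$$D_I,\qquad D_{I,i},\qquad D'_J,\qquad D'_{J,j},\qquad N_ID'_J-N'_JD_I.$$
These are $k^{O(d)}$ polynomials of degree at most $2d+1$ in $x$ and the $2(d+1)k$ parameters of the two tents. Theorem~\ref{thm:gj} gives the bound $O(d^2k\log k)$.
\end{proof}

\noindent This proves Proposition~\ref{prop:main}, and with it Theorem~\ref{thm:main}.

\section{Conclusions} \label{sec:concl}

The approximation needed to learn log-concave densities on $\R^d$ follows from a one-dimensional estimate and the closure of the class under slices and marginals. This gives a short proof of the theorem of~\cite{DKS17}, with the optimal exponent of $1/\eps$. The argument leaves two questions unanswered.

\begin{itemize}
\item Can the logarithm in Theorem~\ref{thm:main} be removed while keeping the dependence on $d$? It enters only through Theorem~\ref{thm:gj}, since Lemma~\ref{lem:approx} has no logarithmic loss.

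\item How does the sample complexity grow with $d$ when $\eps$ is a small constant? Theorem~\ref{thm:main} gives $2^{O(d)}d^{d/2}$, whereas the lower bound of~\cite{KDR19} is $2^{\Omega(d)}$.
\end{itemize}

\end{document}
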